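# Globally Optimal Long-Duration Minimum-Energy Insertion into a Projected Circular Orbit with Free Entry Phase under Nonlinear Two-Body Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the long-duration limit of minimum-energy insertion into a projected circular orbit (PCO) with a free entry phase, without linearizing the relative motion. Gravity is that of a point mass, neither thrust nor altitude is constrained, and the initial orbit is an arbitrary ellipse. The limit is the averaged three-dimensional power-limited transfer problem, whose extremals are explicit but need not be optimal. Global optimality in this problem is shown to be governed by one function of the orbital elements, $V=-2e\sqrt{1-e^2}\sin i\cos\omega$. If $V$ is initially nonzero and does not have the opposite sign on the terminal orbit, then exactly one free-phase extremal keeps $V\neq0$ before arrival, and it is the unique global minimizer. Every PCO has $V=0$. For a PCO, a closed-form test is necessary and sufficient for global optimality from every initial orbit. When the initial orbit has $V\neq0$, a three-variable continuation reaches the optimum without meeting a singularity. The rescaled cost and the optimal entry phases of the unaveraged problem converge to those of the limit.

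**Keywords:** Spacecraft formation flying; Projected circular orbit; Entry phase selection; Power-limited transfer; Global optimality; Conjugate points

## 1. Introduction

A formation is specified by the size and shape of a relative orbit, while the phase at which a chaser joins that orbit is often left to the designer. Lee, Cho and Oliveira (2026) used this freedom to reduce the energy of PCO insertion. Working with the Clohessy–Wiltshire (CW) equations and the transfer formula of Cho and Park (2009), they obtained all stationary phases from a quartic and selected the best one. This procedure certifies a global optimum. It relies on linear dynamics, however, and so applies only near the target spacecraft.

For large maneuvers, the classical approach is averaging over many revolutions. Edelbaum (1965) integrated the averaged power-limited problem for coplanar and coaxial orbits, and Marec and Vinh (1977) treated the extremals between arbitrary ellipses. Conjugate points have been examined for special classes of transfers (da Silva Fernandes et al., 2018). Bonnard and Caillau (2007) studied the coplanar problem as a Riemannian metric, and Bonnard et al. (2009) determined the cut locus of its angular part. No published global result appears to cover general transfers between eccentric orbits in different planes. PCO insertion is of this kind, because a PCO is both eccentric and inclined.

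This paper shows that the free entry phase makes the nonlinear problem tractable. Once the phase is factored out, an extremal becomes the motion of three particles on great circles, with masses $2/5$, $2/5$ and $-1$ and zero total angular momentum. The central result is that this motion has no conjugate point while the three position vectors remain linearly independent. A PCO is a configuration in which they are dependent, so the result applies up to the moment of insertion.

The paper makes three contributions.

- **A global optimality theorem.** In the averaged free-phase problem, an extremal along which $V$ does not vanish is the unique global minimizer. Such an extremal joins any two orbits on which $V$ has the same sign (Theorem 1). No smallness, coplanarity or circularity is assumed.
- **A complete solution of averaged PCO insertion.** An extremal is globally optimal if and only if an explicit trigonometric determinant stays positive before its endpoint. The optimal phase is unique and analytic for all initial orbits with $V\ne0$ (Theorem 2). The same result covers free-node insertion into any eccentric orbit with $\omega=\pm90^\circ$, such as a Molniya orbit.
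- **A link to the exact dynamics.** These solutions give the limiting cost and entry phase of the unaveraged problem, among all collision-free trajectories (Theorem 3).

The averaged Hamiltonian and the principle of averaging are classical. Combining a reflection symmetry with Hadamard's global inverse theorem is also a standard scheme (Agrachev et al., 2019). With equal positive masses, the three-particle quotient is the geometry of correlation matrices studied by Chen (2024). The new ingredient is the conjugate-point analysis of Lemmas 1–3.

Section 2 formulates the problem and Section 3 constructs the extremals. Section 4 proves the main results. Sections 5 and 6 give the algorithm and closed-form examples, and Section 7 concludes. The averaging arguments are in the appendices.

## 2. System Modeling and Problem Statement

### 2.1. Two-Body Model

With unit gravitational parameter, the chaser dynamics and the transfer cost are
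$$
\ddot{\mathbf r}=-\frac{\mathbf r}{|\mathbf r|^3}+\mathbf u,\qquad J=\frac12\int_0^{t_f}|\mathbf u|^2\,dt. \tag{1}
$$
For a state of negative energy, let $a$ be the semimajor axis and $\mathbf e$ the eccentricity vector. Define
$$
v=a^{-1/2},\qquad \mathbf j=v\,\mathbf r\times\dot{\mathbf r},\qquad \mathbf A=\mathbf j+\mathbf e,\qquad \mathbf B=\mathbf j-\mathbf e .
$$
Since $\mathbf j\cdot\mathbf e=0$ and $|\mathbf j|^2+|\mathbf e|^2=1$, both $\mathbf A$ and $\mathbf B$ are unit vectors. An orbit is thus a pair $(v,X)$ with $X=(\mathbf A,\mathbf B)\in\Sigma:=S^2\times S^2$. The rectilinear orbits form the set $\mathbf A=-\mathbf B$. The word *ellipse* excludes them.

The target moves on a circular orbit with unit normal $\mathbf n$ and mean motion $n$. Orbital elements are measured from its plane. Define
$$
V(X)=\det(\mathbf A,\mathbf B,\mathbf n)=-2e\sqrt{1-e^2}\,\sin i\cos\omega. \tag{2}
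$$
Then $V(X)=0$ exactly when $\mathbf A$ and $\mathbf B$ are fixed by the reflection in some plane containing $\mathbf n$. For close formations, $V$ is proportional, to leading order, to the scalar product of the relative eccentricity and inclination vectors of D'Amico and Montenbruck (2006).

### 2.2. Projected Circular Orbit Reference

The PCO of radius $\rho\in(0,2a)$ and phase $\phi$ is the Keplerian motion with the target's semimajor axis $a$, mean anomaly $nt+\phi+\pi/2$, and elements
$$
e=\frac{\rho}{2a},\qquad i=\frac{\rho}{a},\qquad \omega=\frac{3\pi}{2},\qquad \Omega=-\phi. \tag{3}
$$
Its motion relative to a target at longitude $nt$ is exactly periodic. To first order in $\rho$, it is the CW orbit
$$
\bigl(\tfrac{\rho}{2}\sin(nt+\phi),\ \rho\cos(nt+\phi),\ \rho\sin(nt+\phi)\bigr).
$$
Hence every PCO has $V=0$, and a change of phase is a rotation about $\mathbf n$. Let $R_\phi$ denote the rotation through $-\phi$ about $\mathbf n$, and write $[X]=\{R_\phi X:\phi\in S^1\}$.

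The problem is posed for general ellipses $(v_0,X_0)$ and $(v_f,X_f)$. The initial state is a fixed point of the first. For each $\phi$ and $t_f$, a terminal state is prescribed on $(v_f,R_\phi X_f)$. Let $J(t_f,\phi)$ be the infimum of the cost over square-integrable controls that join these states with $\mathbf r\ne0$ throughout. The objective is to minimize $J(t_f,\phi)$ over $\phi$ as $t_f\to\infty$.

### 2.3. Averaged Transfer Cost

A smooth function $f(v,X)$ evolves according to $\dot f=\nabla_{\dot{\mathbf r}}f\cdot\mathbf u$. Let $\mathbf p_A,\mathbf p_B$ be its gradients on the two spheres. Appendix A shows that the time average of $|\nabla_{\dot{\mathbf r}}f|^2$ over one revolution is $(\partial_vf)^2+v^{-2}\|p\|^2$, where
$$
\|p\|^2=5\bigl(|\mathbf p_A|^2+|\mathbf p_B|^2\bigr)-2|\mathbf M|^2,\qquad \mathbf M=\mathbf A\times\mathbf p_A+\mathbf B\times\mathbf p_B. \tag{4}
$$
This positive definite form is dual to a Riemannian metric $g$ on $\Sigma$, with distance $d$. The metric is invariant under a common orthogonal transformation of $\mathbf A,\mathbf B$ and under their exchange.

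The averaged metric on orbits is the cone $dv^2+v^2g$. Appendix A also shows that $d<\pi$ everywhere, so the cone distance is
$$
D\bigl((v_0,X_0),(v_f,X)\bigr)^2=v_0^2+v_f^2-2v_0v_f\cos d(X_0,X). \tag{5}
$$
The cone over a shortest path of $\Sigma$ is a flat sector, and the optimal averaged transfer is the straight segment in that sector. The **averaged free-phase problem** is therefore to find the shortest paths in $(\Sigma,g)$ from $X_0$ to $[X_f]$. Their length is denoted by $\delta$.

## 3. Nominal Trajectory Design

### 3.1. Closed-Form Extremals

Geodesics of $g$, parameterized by $s\in[0,1]$, are called *extremals*. The Hamiltonian $\frac12\|p\|^2$ is the sum of two commuting terms. The first moves $\mathbf A$ and $\mathbf B$ along great circles, and the second rotates both with angular velocity $-2\mathbf M$. Let $\operatorname{Rot}(\mathbf L)$ be the rotation through $|\mathbf L|$ about $\mathbf L$. Then
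$$
\mathbf A(s)=\operatorname{Rot}(-s\mathbf L_3)\operatorname{Rot}(s\mathbf L_1)\mathbf A(0),\qquad
\mathbf B(s)=\operatorname{Rot}(-s\mathbf L_3)\operatorname{Rot}(s\mathbf L_2)\mathbf B(0), \tag{6}
$$
where $\mathbf L_1=5\mathbf A\times\mathbf p_A$, $\mathbf L_2=5\mathbf B\times\mathbf p_B$ and $\mathbf L_3=2\mathbf M$ are evaluated at $s=0$. Put $\theta_k=|\mathbf L_k|$. With
$$
(m_1,m_2,m_3)=(\kappa,\kappa,-1),\qquad\kappa=\tfrac25,
$$
these vectors satisfy
$$
\sum_k m_k\mathbf L_k=0. \tag{7}
$$
The following fact will be used for both scalars and vectors:
$$
\sum_k m_kz_k=0\quad\Longrightarrow\quad\sum_k m_k|z_k|^2\ge0,\ \text{ with equality only if all }z_k=0. \tag{8}
$$
It holds because $|z_3|^2\le2\kappa^2(|z_1|^2+|z_2|^2)$ and $2\kappa<1$.

A shortest path to $[X_f]$ is orthogonal to the rotations about $\mathbf n$, which means that $\mathbf L_3\cdot\mathbf n=0$. Extremals with this property are called *free-phase extremals*. For them, set
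$$
(\mathbf P_1,\mathbf P_2,\mathbf P_3)=(\mathbf A(0),\mathbf B(0),\mathbf n),\qquad \mathbf P_k(s)=\operatorname{Rot}(s\mathbf L_k)\mathbf P_k .
$$
Each $\mathbf P_k(s)$ moves on a great circle. By Eq. (6), the matrix $P(s)$ with these columns is a rotation of $(\mathbf A(s),\mathbf B(s),\mathbf n)$. In particular, $V(s)=\det P(s)$.

### 3.2. Extremals Issuing from a PCO

Suppose that the vectors $\mathbf P_k$ associated with $X_f$ span exactly a plane, as they do for a PCO. Let $\mathbf d$ be a unit normal to this plane. Put $c_1=\det(\mathbf P_2,\mathbf P_3,\mathbf d)$, and define $c_2,c_3$ cyclically. Up to scale, $\sum c_k\mathbf P_k=0$ is the only linear relation among the $\mathbf P_k$.

The initial velocities satisfying Eq. (7) are therefore
$$
\mathbf P_k'(0)=b_k\,\mathbf d\times\mathbf P_k+\zeta\frac{c_k}{m_k}\mathbf d,\qquad b_3=\kappa(b_1+b_2).
$$
Write $\xi=(b_1,b_2,\zeta)\in\mathbb R^3$, and let $\gamma_\xi$ be the corresponding extremal from $X_f$. An insertion maneuver traverses it backward.

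Let $S(x)=\sin x/x$, and note that $\theta_k^2=b_k^2+\zeta^2c_k^2/m_k^2$. Define
$$
U(\xi)=\det\Bigl[\cos\theta_k\,\mathbf P_k+S(\theta_k)\Bigl(b_k\,\mathbf d\times\mathbf P_k+\frac{c_k}{m_k}\mathbf d\Bigr)\Bigr]_{k=1,2,3}. \tag{9}
$$
Factoring the $\mathbf d$-components out of $\det P(s)$ gives
$$
V(\gamma_\xi(s))=s\,\zeta\,U(s\xi). \tag{10}
$$
Moreover $U(0)=\sum c_k^2/m_k>0$, by Eq. (8) applied to $z_k=c_k\mathbf P_k/m_k$.

## 4. Conjugate-Point and Global Optimality Analysis

### Reduced orbit space

Let $G(X)$ be the Gram matrix of $(\mathbf A,\mathbf B,\mathbf n)$, so that $\det G=V^2$. Let $\mathcal E$ be the three-dimensional convex set of positive definite $3\times3$ matrices with unit diagonal.

The rotations $R_\phi$ act freely on $\{V>0\}$, and $G$ identifies the quotient with $\mathcal E$. The same is true of $\{V<0\}$. Give $\mathcal E$ the quotient metric. Its geodesics are the projections of the free-phase extremals with $V\ne0$ on $[0,1]$. Such extremals are called *regular*.

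### Auxiliary functions and matrices

Define
$$
Q(x)=1-x\cot x,\qquad F(x)=\frac{\sin x-x\cos x}{x^3},\qquad \ell(x)=\frac{S(x)}{F(x)} .
$$
The functions $S$ and $F$ have no common zero, and direct computation gives
$$
SQ=x^2F,\qquad xQ'=Q^2-Q+x^2,\qquad x\ell'=3\ell-\ell^2-x^2. \tag{11}
$$
A subscript $k$ denotes evaluation at $x_k=s\theta_k$. A *pole of index $k$* is a value of $s$ at which $S_k=0$.

A regular extremal is *generic* if all $\theta_k$ are positive and, for $s>0$, no two of the $S_k$ vanish together and no two of the $F_k$ vanish together.

Generic extremals are dense among the regular ones from a given point. Indeed, genericity fails only on the zero sets of countably many quadratic forms $\theta_k^2$ and $\theta_k^2-c\,\theta_l^2$ with $c>0$ and $k\neq l$. None of these forms is identically zero, since Eq. (7) has a solution in which any one $\mathbf L_k$ vanishes and the other two do not.

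For a generic extremal, put $\boldsymbol\nu_k=\mathbf L_k/\theta_k$ and $\mathbf T_k=\boldsymbol\nu_k\times\mathbf P_k$. Away from the poles, define
$$
N=\sum_k m_kQ_k\,\boldsymbol\nu_k\boldsymbol\nu_k^\top,\qquad \tau=\operatorname{tr}N=\sum_k m_kQ_k,
$$
$$
Y=\sum_k\frac{m_k}{S_k}\mathbf P_k(s)\mathbf P_k^\top=\sum_k m_k\bigl[(1-Q_k)\mathbf P_k\mathbf P_k^\top+x_k\mathbf T_k\mathbf P_k^\top\bigr]. \tag{12}
$$
The matrix $Y$ is symmetric by Eq. (7), and
$$
\operatorname{tr}Y=-\tfrac15-\tau,\qquad Y^{-1}=P(0)^{-\top}\operatorname{diag}(S_k/m_k)\,P(s)^{-1}. \tag{13}
$$
By regularity, $Y^{-1}$ extends continuously to $[0,1]$. It is invertible away from the poles and has rank two at each pole.

**Lemma 1 (Alternation of signs).** *Along a generic extremal, the poles divide $(0,1]$ into intervals that alternate between two types, beginning with type I:*

- *Type I: $\tau>0$, and $Y$ has two positive eigenvalues and one negative eigenvalue.*
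- *Type II: $\tau<0$, and $Y$ is positive definite.*

*A pole ending a type I interval has index 1 or 2. A pole ending a type II interval has index 3. The continuous extension of $S_1S_2S_3\tau$ is positive on $(0,1]$.*

*Proof.* By Eq. (11),
$$
s\tau'=-\tau+\sum_k m_kQ_k^2+\sum_k m_kx_k^2 .
$$
The last sum is positive by Eqs. (7) and (8). At a zero of $\tau$, the first sum is nonnegative by Eq. (8). Hence $\tau'>0$ at every zero with $s>0$, and a positive $\tau$ stays positive until the next pole.

For small $s$, one has $\tau\sim\frac13\sum m_kx_k^2>0$. Also $Y(0)=P(0)\operatorname{diag}(m_k)P(0)^\top$ has signature $(+,+,-)$, and the signature is constant between poles. The first interval is therefore of type I.

At a pole of index 1 or 2, $\tau$ jumps from $+\infty$ to $-\infty$. At a pole of index 3, it jumps from $-\infty$ to $+\infty$. Since $Y^{-1}$ has rank two there, two eigenvalues of $Y$ remain bounded and keep their signs. The third is unbounded, and by Eq. (13) it has the sign of $-\tau$.

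A type I interval can thus end only at a pole of index 1 or 2. The negative eigenvalue then becomes positive. On the next interval $Y$ is positive definite, so Eq. (13) gives $\tau<-1/5$. This type II interval can end only at a pole of index 3. After that pole, $\tau$ is positive and exactly one eigenvalue is negative, which restores type I.

Finally, both $S_1S_2S_3$ and $\tau$ change sign exactly at the poles. At a pole of index $k$, their product equals $m_kx_k^2F_k\prod_{l\ne k}S_l\neq0$. ∎

**Lemma 2 (Spectrum of $N$).** *Along a generic extremal, $0\preceq N\preceq\tau I$ on type I intervals. On type II intervals, $N$ has two nonnegative eigenvalues and one eigenvalue that is at most $\tau$.*

*Proof.* By Eq. (7), the $\mathbf L_k$ are coplanar. Hence $N$ has eigenvalues $0,\lambda_+,\lambda_-$ with $\lambda_++\lambda_-=\tau$. Moreover,
$$
N=s^2\sum_k m_k\frac{F_k}{S_k}\mathbf L_k\mathbf L_k^\top,\qquad |\mathbf L_1\times\mathbf L_3|=|\mathbf L_2\times\mathbf L_3|=\kappa|\mathbf L_1\times\mathbf L_2| .
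$$
The Cauchy–Binet formula gives
$$
\lambda_+\lambda_-=s^4\kappa^2|\mathbf L_1\times\mathbf L_2|^2\frac{W}{S_1S_2S_3},\qquad W=-\sum_k m_kS_k\prod_{l\ne k}F_l. \tag{14}
$$
It suffices to prove that $W>0$ on $[0,1]$. Then $\lambda_+\lambda_-\ge0$ on type I intervals and $\lambda_+\lambda_-\le0$ on type II intervals, which gives both assertions.

One has $W(0)=1/45$. Suppose that $W$ has a first zero $s_0\in(0,1]$. No $F_k$ vanishes at $s_0$, because by genericity $W$ would then consist of a single nonzero term. Near $s_0$ one may therefore write
$$
W=-F_1F_2F_3\Lambda,\qquad\Lambda=\sum_k m_k\ell_k,\qquad\Lambda(s_0)=0 .
$$
Equations (8) and (11) give
$$
s_0\Lambda'(s_0)=-\sum_k m_k\ell_k^2-\sum_k m_kx_k^2<0 .
$$
Since $W'(s_0)\le0$, it follows that $F_1F_2F_3<0$ at $s_0$.

Now substitute $\ell_3=\kappa(\ell_1+\ell_2)$ and $\mathbf L_3=\kappa(\mathbf L_1+\mathbf L_2)$. At $s_0$,
$$
S_1S_2S_3\tau=F_1F_2F_3\sum_k m_kx_k^2\prod_{l\ne k}\ell_l
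=s_0^2\kappa^2F_1F_2F_3\,|\ell_2\mathbf L_1-\ell_1\mathbf L_2|^2\le0 .
$$
This contradicts Lemma 1. ∎

**Lemma 3 (Absence of conjugate points).** *No geodesic of $\mathcal E$ contains a pair of conjugate points.*

*Proof.* Suppose that a geodesic has a point conjugate to its initial point. On a slightly longer arc, the index form then takes a negative value. This persists under small changes of the initial velocity, so all nearby geodesics also have conjugate points. It is therefore enough to treat generic extremals.

*Step 1: the Jacobi system.* Fix $s\in(0,1]$, and vary the initial velocities by
$$
s\,\delta\mathbf P_k'(0)=\mu_k\mathbf T_k+\tilde\mu_k\boldsymbol\nu_k .
$$
With $\tilde{\mathbf T}_k=\cos x_k\,\mathbf T_k-\sin x_k\,\mathbf P_k$, the resulting variations are
$$
\delta\mathbf P_k(s)=\mu_k\tilde{\mathbf T}_k+S_k\tilde\mu_k\boldsymbol\nu_k,\qquad s\,\delta\mathbf L_k=\mu_k\boldsymbol\nu_k-\tilde\mu_k\mathbf T_k .
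$$
At a conjugate point, some nonzero variation preserves Eq. (7) and leaves the Gram matrix unchanged to first order. Since $P(s)$ is invertible, the latter means that $\delta\mathbf P_k(s)=\mathbf w\times\mathbf P_k(s)$ for a common vector $\mathbf w$. Thus
$$
\mu_k=\boldsymbol\nu_k\cdot\mathbf w,\qquad S_k\tilde\mu_k=-\tilde{\mathbf T}_k\cdot\mathbf w,\qquad\sum_k m_k(\mu_k\boldsymbol\nu_k-\tilde\mu_k\mathbf T_k)=0. \tag{15}
$$
The determinant of this $9\times9$ system is continuous in $s$. Away from the poles, it equals $\pm S_1S_2S_3\det H$, where
$$
H=\sum_k m_k\Bigl(\boldsymbol\nu_k\boldsymbol\nu_k^\top+\frac{\mathbf T_k\tilde{\mathbf T}_k^\top}{S_k}\Bigr). \tag{16}
$$
Using $I=\mathbf P_k\mathbf P_k^\top+\mathbf T_k\mathbf T_k^\top+\boldsymbol\nu_k\boldsymbol\nu_k^\top$ and Eqs. (12)–(13), one obtains
$$
H=\bigl[(\operatorname{tr}Y)I-Y\bigr]+N=-\tfrac15I-Y+(N-\tau I). \tag{17}
$$

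*Step 2: away from the poles.* Let $\varepsilon=\|Y^{-1}\|^{-1}$ be the smallest modulus of an eigenvalue of $Y$. The eigenvalues of the square bracket in Eq. (17) are the pairwise sums of the eigenvalues of $Y$.

On a type I interval, $N\succeq0$. The first expression in Eq. (17) shows that $H$ has an eigenvalue at least $\varepsilon$. Also $N\preceq\tau I$, so the second expression gives $H\preceq-Y$. Hence $H$ has two eigenvalues at most $-\varepsilon$.

On a type II interval, $Y\succeq\varepsilon I$. The first expression gives $H\succeq\varepsilon I$ on the plane where $N$ is nonnegative. On the remaining unit eigenvector of $N$, the second expression bounds the quadratic form of $H$ above by $-\varepsilon$.

In both cases, the min–max principle shows that every eigenvalue of $H$ has modulus at least $\varepsilon$. System (15) is therefore nonsingular.

*Step 3: at the poles.* The number $\varepsilon$ is bounded away from zero because $Y^{-1}$ is continuous. Near a pole of index $k$, Eq. (16) gives $|S_k|\,\|H\|\to|m_k|$. Since $|\det H|\ge\varepsilon^2\|H\|$, the product $S_1S_2S_3\det H$ stays away from zero. System (15) is nonsingular at the pole as well. ∎

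**Lemma 4 (Uniform bounds).** *There is an absolute constant $c_*>0$ such that every regular extremal satisfies*
$$
\theta_1+\theta_2\le5\pi,\qquad |V(s)|\ge c_*\min\{|V(0)|,|V(1)|\}\quad(0\le s\le1).
$$

*Proof.* For a generic extremal, Lemma 1 gives
$$
\lfloor\theta_1/\pi\rfloor+\lfloor\theta_2/\pi\rfloor\le\lfloor\theta_3/\pi\rfloor+1 .
$$
Thus $\theta_1+\theta_2\le\theta_3+3\pi$. Since $\theta_3\le\frac25(\theta_1+\theta_2)$, the first bound follows. It extends to all regular extremals by density.

For the second bound, let $\mathsf m=\operatorname{diag}(m_k)$ and define
$$
C=P\mathsf mP^\top,\qquad Z=P'\mathsf mP^\top,\qquad K=P'\mathsf mP'^\top .
$$
The matrix $Z$ is symmetric by Eq. (7). Hence $P'P^{-1}=ZC^{-1}$ and $K=ZC^{-1}Z$. The matrix $C$ has signature $(+,+,-)$ and trace $-1/5$, so its eigenvalues satisfy $\lambda_1,\lambda_2>0$ and $\lambda_3<-1/5$. In an orthonormal eigenbasis of $C$,
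$$
\operatorname{tr}\bigl[(P'P^{-1})^2\bigr]=\sum_{k,l\le2}\frac{Z_{kl}^2}{\lambda_k\lambda_l}+\frac{2K_{33}}{\lambda_3}-\frac{Z_{33}^2}{\lambda_3^2}\ge-10\|K\|-25\|Z\|^2 .
$$
The norms of $K$ and $Z$ are bounded by the first part of the lemma. Therefore
$$
(\log|V|)''=-\sum_k\theta_k^2-\operatorname{tr}\bigl[(P'P^{-1})^2\bigr]\le C_*
$$
for an absolute constant $C_*$. The claim follows with $c_*=\exp(-C_*/8)$. ∎

### Global optimality

**Theorem 1 (Free-phase transfers).** *Let $X_0,X_f\in\Sigma$ satisfy $V(X_0)\ne0$ and $V(X_0)V(X_f)\ge0$. There is exactly one free-phase extremal from $X_0$ to $[X_f]$ such that $V(s)\neq0$ for $0\le s<1$. It is the unique shortest path from $X_0$ to $[X_f]$.*

*Proof.* By reflection, assume $V(X_0)>0$.

*Step 1: uniqueness of regular extremals.* Let $\mathcal R$ be the set of initial velocities of regular extremals from $X_0$. It is open and star-shaped in a three-dimensional vector space. By Lemma 3, the endpoint map $\mathcal R\to\mathcal E$ is a local diffeomorphism.

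This map is also proper. If a sequence of endpoints converges in $\mathcal E$, Lemma 4 bounds the initial velocities and keeps $V$ uniformly positive along the extremals. A subsequence therefore converges in $\mathcal R$.

A proper local diffeomorphism into a connected manifold is a covering. Since $\mathcal R$ is connected and $\mathcal E$ is convex, the endpoint map is a diffeomorphism.

*Step 2: a reflection argument.* Let $\mathcal O$ be the set of images of $X_f$ under all rotations and reflections that fix $\mathbf n$. Let $\gamma$ be a shortest path from any point to $\mathcal O$. It is a free-phase extremal.

Suppose that $V(\gamma(s_0))=0$ for some $s_0\in(0,1)$. A reflection fixing $\mathbf n$ then fixes $\gamma(s_0)$. Reflecting the part of $\gamma$ after $s_0$ gives another shortest path to $\mathcal O$, which cannot have a corner. The reflection therefore fixes $\gamma'(s_0)$, and hence all of $\gamma$. Consequently,
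$$
\text{either } V\ne0\text{ on }(0,1),\quad\text{or } V\equiv0\text{ along }\gamma. \tag{18}
$$
For a path starting at $X_0$, the first alternative holds, so its endpoint has $V\ge0$. Since $\mathcal O\cap\{V\ge0\}=[X_f]$, the shortest paths from $X_0$ to $\mathcal O$ and to $[X_f]$ are the same. They exist by compactness, and they have $V>0$ on $[0,1)$. If $V(X_f)>0$, Step 1 completes the proof.

*Step 3: the case $V(X_f)=0$.* Apply the case just proved on $[\epsilon,1-\epsilon]$, and let $\epsilon\to0$. This gives:
$$
\text{a free-phase extremal with } V\ne0\text{ on }(0,1)\text{ is a shortest path from }[\gamma(0)]\text{ to }[\gamma(1)]. \tag{19}
$$
It remains to show that the shortest path is unique. Let $\gamma$ and $\tilde\gamma$ both be shortest. Extend $\gamma$ backward to $[-\epsilon,1]$ while keeping $V>0$ before arrival. By (19), the extension is still shortest. Following it up to $X_0$ and then following $\tilde\gamma$ gives a path of the same length. That path cannot have a corner, so $\tilde\gamma=\gamma$. ∎

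**Theorem 2 (Complete solution for a PCO).** *Assume that:*

*(P1) $V(X_f)=0$;*

*(P2) the vectors $\mathbf A,\mathbf B$ of $X_f$ are not both parallel to $\mathbf n$.*

*Both assumptions hold for every PCO. Let $U$ be given by Eq. (9).*

*(a) The extremal $\gamma_\xi$ is a shortest path between $[X_f]$ and $\gamma_\xi(1)$ if and only if*
$$
U(s\xi)>0\qquad\text{for all }0\le s<1. \tag{20}
$$
*For every $X_0\in\Sigma$, the optimal transfers are thus the reversals of the paths $R_\phi\gamma_\xi$ that end at $X_0$ and satisfy (20).*

*(b) Let $\mathcal D^\pm=\{\xi:\ \pm\zeta>0,\ U(s\xi)>0\text{ for }0\le s\le1\}$. The map*
$$
\Phi(\phi,\xi)=R_\phi\gamma_\xi(1)
$$
*is an analytic diffeomorphism from $S^1\times\mathcal D^\pm$ onto $\{\pm V>0\}$. Hence $\mathcal G(\xi)=G(\gamma_\xi(1))$ maps each of $\mathcal D^\pm$ diffeomorphically onto $\mathcal E$. The optimal phase $\phi^\star$ is unique and analytic on $\{V(X_0)\ne0\}$.*

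*Proof.* By (P2), the rotations act freely on the circle $[X_f]$, and $\Phi$ is the normal exponential map of this circle. By (P1), the circle is invariant under the reflections that fix $\mathbf n$, so (18) applies to it. We also use the standard fact that a geodesic ceases to minimize the distance from a submanifold after its first focal point.

(a) If $\zeta\ne0$, then $V\not\equiv0$ by Eq. (10) and $U(0)>0$. The equivalence follows from Eq. (10), (18) and (19).

Let $\zeta=0$, and assume (20). For $r<1$, the vector $r\xi$ is a limit of vectors that satisfy (20) and have $\zeta\ne0$. Limits of shortest paths are shortest. Thus $\gamma_{r\xi}$ is shortest, and letting $r\to1$ shows that $\gamma_\xi$ is shortest.

Conversely, let $\zeta=0$ and let $\gamma_\xi$ be shortest. Suppose that $U(s\xi)=0$ for some $s\in(0,1)$. There is no focal point at $s$, so $\Phi$ is a local diffeomorphism at $(0,s\xi)$. The function $V\circ\Phi=\zeta U$ and its differential vanish at $(\phi,s\xi)$ for every $\phi$. Hence $V$ has a curve of critical points in $\{V=0\}$.

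On $\{V=0\}$, however, the two spherical gradients of $V$ are $\mathbf B\times\mathbf n$ and $\mathbf n\times\mathbf A$. They vanish together at only four points. This contradiction proves (20).

(b) Theorem 1 and Eq. (10) show that $\Phi$ is a bijection between the stated sets. Since $\mathcal D^\pm$ is open, part (a) shows that each of these extremals remains shortest slightly beyond $s=1$. Its endpoint is therefore not focal, and $\Phi$ is a local diffeomorphism there. The map is analytic by Eq. (6). Factoring out the rotations gives the assertion about $\mathcal G$. ∎

**Theorem 3 (Exact two-body dynamics).** *For the problem of Section 2.2, with any two ellipses,*
$$
\lim_{t_f\to\infty}t_f\inf_\phi J(t_f,\phi)=\tfrac12\bigl(v_0^2+v_f^2-2v_0v_f\cos\delta\bigr). \tag{21}
$$
*Suppose that the phases $\phi(t_f)$ attain the infimum to within $o(1/t_f)$. Then each of their limit points minimizes $d(X_0,R_\phi X_f)$. In particular, for a PCO and an initial orbit with $V(X_0)\ne0$, they converge to $\phi^\star$.*

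*Proof.* Let $D_\phi$ be the distance (5) to $(v_f,R_\phi X_f)$. Appendix B proves that, for every $\phi$,
$$
\limsup_{t_f\to\infty}t_fJ(t_f,\phi)\le\tfrac12D_\phi^2\le\liminf_{t_f\to\infty,\ \phi'\to\phi}t_fJ(t_f,\phi'). \tag{22}
$$
Apply the left inequality at a minimizer of $D_\phi$. Apply the right inequality along convergent subsequences of nearly optimal phases. Together these give Eq. (21) and the statement on limit points. The last assertion follows from Theorem 2(b). ∎

The axis $\mathbf n$ is arbitrary in Theorem 1. The theorem therefore also certifies transfers that have no phase freedom.

**Corollary 1 (Fixed terminal orbit).** *Consider any extremal (6). Suppose that some unit vector orthogonal to $\mathbf L_3$ has a nonzero scalar product with $\mathbf A(s)\times\mathbf B(s)$ for all $s\in[0,1]$. Then the extremal is the unique shortest path between its endpoints.*

*Proof.* Take that vector as $\mathbf n$. The extremal is then regular, so it is the unique shortest path to a family that contains its endpoint. ∎

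The vector $\mathbf A\times\mathbf B$ lies along the minor axis. For $\mathbf L_3\ne0$, the condition says that its projection orthogonal to $\mathbf L_3$ never vanishes and sweeps less than half a turn.

## 5. Implementation Summary

For a PCO and an initial orbit with $V(X_0)\ne0$, the averaged optimum is computed as follows.

1. *Initialization.* Choose $\xi^0=(0,0,\zeta)$, where $\zeta$ has the sign of $V(X_0)$ and is small enough that $U(s\xi^0)>0$ on $[0,1]$.
2. *Continuation.* Starting from $\xi^0$, integrate
$$
\frac{d\xi}{d\lambda}=\Bigl[\frac{\partial\mathcal G}{\partial\xi}\Bigr]^{-1}\bigl(G(X_0)-\mathcal G(\xi^0)\bigr),\qquad0\le\lambda\le1,
$$
treating Gram matrices as vectors of their three off-diagonal entries. By Theorem 2(b) and the convexity of $\mathcal E$, the solution exists on the whole interval and the Jacobian is never singular.
3. *Entry phase.* Let $\xi^\star$ be the final value. Find $\phi^\star$ from $R_{\phi^\star}\gamma_{\xi^\star}(1)=X_0$.
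4. *Nominal trajectory.* The optimal path is $R_{\phi^\star}\gamma_{\xi^\star}(1-s)$, and by Eq. (4) its length satisfies
$$
\delta^2=\tfrac15(\theta_1^2+\theta_2^2)-\tfrac12\theta_3^2 .
$$
Since $V\ne0$ before arrival, the path meets no rectilinear orbit. The thrust law of Appendix B.1 follows it and attains the limit (21).

## 6. Closed-Form Examples

Write $e=\sin\beta$, and let both orbits have $\omega=3\pi/2$. In the plane of Section 3.2, $\mathbf A$ and $\mathbf B$ make angles $i+\beta$ and $i-\beta$ with $\mathbf n$. The data
$$
\zeta=0,\qquad b_1=5\Delta i+\Delta\beta,\qquad b_2=5\Delta i-\Delta\beta,\qquad b_3=4\Delta i
$$
give the extremal along which $i$ and $\beta$ change linearly by $\Delta i$ and $\Delta\beta$. Equation (9) becomes
$$
U(s\xi)=\sum_k\frac{c_k(0)c_k(s)}{m_k}S(sb_k),\qquad (c_1,c_2,c_3)=\bigl(-\sin(i-\beta),\ \sin(i+\beta),\ -\sin2\beta\bigr). \tag{23}
$$

### 6.1. Resizing a PCO

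Let both radii lie in $(0,a/3]$. Then $|b_1|,|b_2|<2$, so $S(sb_1)$ and $S(sb_2)$ exceed $S(2)>2/5$. Also $c_1<0$ and $|c_3|\le c_2$ along the path. The first term in Eq. (23) is positive, and the second exceeds the modulus of the third.

By Theorem 2(a), keeping the initial phase is globally optimal in the averaged problem, and
$$
\delta^2=2\Bigl(\frac{\rho_f-\rho_0}{a}\Bigr)^2+\frac25\Bigl(\arcsin\frac{\rho_f}{2a}-\arcsin\frac{\rho_0}{2a}\Bigr)^2 .
$$
The limit (21) equals $n^2a^2(1-\cos\delta)$. For small radii, its leading term is $\frac{21}{20}n^2(\rho_f-\rho_0)^2$.

### 6.2. An Extremal That Fails the Test

Let the initial orbit be circular with inclination $i_0\in(\pi/5,\pi)$, and let the PCO be small. Equation (23) gives
$$
U(s\xi)=5\frac\rho a\sin(si_0)\,S(5si_0)+O(\rho^2/a^2).
$$
This is negative for some $s<1$. Linear interpolation of $i$ and $\beta$ thus satisfies all first-order conditions, including stationarity in the phase, but is not optimal.

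## 7. Conclusion

Long-duration minimum-energy PCO insertion has been solved globally for nonlinear point-mass dynamics without thrust or altitude constraints. In the averaged problem, an explicit sign test is necessary and sufficient for optimality from every initial orbit. Off the hypersurface $V=0$, the transfer and the entry phase are unique and can be found by continuation.

The same analysis solves the averaged free-phase problem between any two orbits on which $V$ has the same sign. It does not identify the minimizer when the signs are opposite, a case that never arises for a PCO. At finite transfer time, the results give convergence of the cost and phase, not uniqueness of the control.

## Appendix A. Derivation of the Averaged Metric

### A.1. The Quadratic Form

By Kepler scaling, take $a=1$. By continuity, it suffices to treat $0<e<1$. Put $\eta=\cos\beta$, and choose a right-handed frame with $\mathbf e=e\,\mathbf e_1$ and $\mathbf j=\eta\,\mathbf e_3$. Let $(w_1,w_2,w_3)$ be the angular velocity of this frame, and let $E$ be the eccentric anomaly. Then
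$$
dt=\varrho\,dE,\qquad \varrho=1-e\cos E,\qquad\dot{\mathbf r}=\frac{(-\sin E,\ \eta\cos E,\ 0)}{\varrho}.
$$
The transverse unit vector is $\mathbf t=(-\eta\sin E,\ \cos E-e,\ 0)/\varrho$. The Gauss equations read
$$
\dot v=-\dot{\mathbf r}\cdot\mathbf u,\qquad\dot\beta=(\mathbf e_2+\cos E\,\mathbf t)\cdot\mathbf u,\qquad e\,w_3=(-\eta\,\mathbf e_1+\sin E\,\mathbf t)\cdot\mathbf u,
$$
$$
\eta\,w_1=(\cos E-e)u_3,\qquad w_2=\sin E\,u_3 .
$$

The coefficient vectors of $\mathbf u$ are mutually orthogonal in time average. For the pair $(\dot v,\dot\beta)$, the product weighted by $\varrho$ is $-2\eta\cos E$. Every other product is zero or odd in $E$.

The mean squared lengths of the coefficient vectors of $\dot v,\dot\beta,w_1,w_2,w_3$ are, respectively,
$$
1,\qquad\frac52,\qquad\frac5{2\eta^2}-2,\qquad\frac52-2,\qquad\frac5{2e^2}-2 .
$$
The momenta conjugate to the $w_k$ are the components of $\mathbf M$, and
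$$
|\dot{\mathbf A}|^2+|\dot{\mathbf B}|^2=2\bigl(\dot\beta^2+\eta^2w_1^2+w_2^2+e^2w_3^2\bigr).
$$
Dualizing this identity and comparing coefficients gives Eq. (4).

### A.2. The Bound $d<\pi$

Put $\mathbf M'=\mathbf A\times\mathbf p_A-\mathbf B\times\mathbf p_B$, so that $\|p\|^2=\frac12|\mathbf M|^2+\frac52|\mathbf M'|^2$.

Given two points of $\Sigma$, choose an axis orthogonal to the change in $\mathbf A$ and to the change in $\mathbf B$. The points are joined by rotating $\mathbf A$ and $\mathbf B$ uniformly about this axis through some angles $\alpha_1$ and $\alpha_2$. By the Cauchy–Schwarz inequality, the squared speed is at most
$$
\tfrac12(\alpha_1+\alpha_2)^2+\tfrac1{10}(\alpha_1-\alpha_2)^2 .
$$
Adding multiples of $2\pi$, one can arrange $|\alpha_1+\alpha_2|\le\pi$ and $|\alpha_1-\alpha_2|\le2\pi$. Hence $d^2\le\frac9{10}\pi^2$.

## Appendix B. Convergence of the Exact Cost

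This appendix proves Eq. (22). Fix $\phi$ and $\epsilon>0$.

### B.1. Upper Bound

Rectilinear orbits have codimension two. There is therefore a smooth path $\Gamma$ between the two orbits that avoids them and satisfies $\int_0^1|\Gamma'|^2ds\le D_\phi^2+\epsilon$ in the cone metric. Choose a smooth family of functions $f_s$ whose gradient at $\Gamma(s)$ is $\Gamma'(s)$. With $t_1=t_f-t_f^{3/4}$, apply
$$
\mathbf u=\frac1{t_1}\nabla_{\dot{\mathbf r}}f_{t/t_1},\qquad0\le t\le t_1 .
$$

The first-order averaging theorem states that, for a smooth system with slow rates $O(1/t_1)$ and one fast angle of nonvanishing frequency, the slow variables stay within $O(1/t_1)$ of the averaged solution for a time $t_1$ (Sanders et al., 2007). By Section 2.3, the averaged solution is $\Gamma$. The rescaled cost may be included as a further slow variable.

The state at $t_1$ is therefore within $O(1/t_f)$ of a Keplerian motion $\mathbf r_1$ on the terminal ellipse, and
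$$
t_1\int_0^{t_1}|\mathbf u|^2dt\to\int_0^1|\Gamma'|^2ds .
$$

The prescribed terminal state is that of $\mathbf r_1$ at a time $t_f+\Delta$, where $\Delta$ lies between zero and one period. Put $\lambda=1+\Delta t_f^{-3/4}$. Then
$$
\lambda^{-2/3}\,\mathbf r_1\bigl(t_1+\lambda(t-t_1)\bigr)
$$
is also a Keplerian motion. It matches the actual state at $t_1$ and the prescribed state at $t_f$ to within $O(t_f^{-3/4})$.

Cubic corrections on the first and last unit intervals of $[t_1,t_f]$ remove both errors, at a cost of $O(t_f^{-3/2})$. Letting $\epsilon\to0$ proves the left inequality in Eq. (22).

### B.2. Lower Bound

Competing trajectories may escape or pass arbitrarily close to the center, so a separate argument is needed. It suffices to consider controls with $\int|\mathbf u|^2dt=O(1/t_f)$.

*A test function.* The cone distance from the initial orbit tends to $v_0$ as $v\to0$, and to infinity as $v\to\infty$. Flatten this distance near those two values and smooth it. This gives a smooth function $f$ such that $df$ has compact support, $|df|\le1$, and $f$ increases by at least $D_\phi-\epsilon$ between the two orbits.

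Extend $f$ by a constant to states of nonnegative energy, and put $\mathbf b=\nabla_{\dot{\mathbf r}}f$. For $\phi'$ near $\phi$,
$$
D_\phi-2\epsilon\le\Bigl(\int_0^{t_f}|\mathbf b|^2dt\Bigr)^{1/2}\Bigl(\int_0^{t_f}|\mathbf u|^2dt\Bigr)^{1/2}. \tag{24}
$$

*Regularization.* On bound states, use the variables of Moser (1970):
$$
\mathbf x=\bigl(v|\mathbf r|\dot{\mathbf r},\ 1-v^2|\mathbf r|\bigr),\qquad
\mathbf y=\bigl((\mathbf r\cdot\dot{\mathbf r})\dot{\mathbf r}-\mathbf r/|\mathbf r|,\ -v\,\mathbf r\cdot\dot{\mathbf r}\bigr).
$$
They form an orthonormal pair in $\mathbb R^4$, and collisions correspond to $x_4=1$. Keplerian motion rotates the pair through the angle $E$ at rate $v/|\mathbf r|$. Up to sign, the components of $\mathbf x\wedge\mathbf y$ are those of $\mathbf j$ and $\mathbf e$.

For $v$ in a compact subinterval of $(0,\infty)$, the radius is bounded and $|\mathbf r||\dot{\mathbf r}|^2=1+x_4\le2$. The velocity derivatives of $\mathbf x$ and $\mathbf y$ are therefore bounded, while $\nabla_{\dot{\mathbf r}}v=-\dot{\mathbf r}/v$.

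It follows that $h=|\mathbf r||\mathbf b|^2/v$ extends continuously to collisions, with value $2(\partial_vf)^2/v^3$. Let $\langle\cdot\rangle$ denote the mean over $E$. By Section 2.3, $v^3\langle h\rangle=|df|^2\le1$.

*A corrector.* Choose a smooth, compactly supported $h_1\ge h$ with $v^3\langle h_1\rangle\le1+\epsilon$. The function $h_1-(1-x_4)\langle h_1\rangle$ has zero mean. It thus equals $\partial_E\chi$ for a smooth, compactly supported $\chi$, which is extended by zero to unbound states. Along any controlled trajectory,
$$
|\mathbf b|^2\le1+\epsilon+\dot\chi-\nabla_{\dot{\mathbf r}}\chi\cdot\mathbf u,\qquad|\nabla_{\dot{\mathbf r}}\chi|=O(1+|\dot{\mathbf r}|). \tag{25}
$$
Let $\psi(v)\ge0$ be a smooth, compactly supported cutoff equal to one on the support of $\chi$. The bounds above give
$$
\frac d{dt}\bigl(\psi\,\mathbf r\cdot\dot{\mathbf r}\bigr)=\tfrac12\psi|\dot{\mathbf r}|^2+O(1+|\mathbf u|).
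$$
Since $\psi\,\mathbf r\cdot\dot{\mathbf r}$ is bounded, $\int\psi|\dot{\mathbf r}|^2dt=O(t_f)$. The Cauchy–Schwarz inequality then gives $\int|\nabla_{\dot{\mathbf r}}\chi||\mathbf u|\,dt=O(1)$.

Integrating Eq. (25) yields
$$
\int_0^{t_f}|\mathbf b|^2dt\le(1+\epsilon)t_f+O(1).
$$
Substitute this into Eq. (24), let $t_f\to\infty$, and then let $\epsilon\to0$. This proves the right inequality in Eq. (22). ∎
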